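# A SHORT PROOF OF THE BANKS–KUNISCH APPROXIMATION THEOREM WITH AN APPLICATION TO IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Banks and Kunisch on projection schemes for parameter-dependent semilinear evolution equations. The hypotheses are theirs: the approximating semigroups are stable and convergent, the projections and initial data converge, and the nonlinearity is measurable in time, continuous in the parameter, Lipschitz on bounded sets and of at most affine growth. The error is examined only at the first time it reaches an exponential barrier. One inequality and one use of dominated convergence then give convergence uniformly on a finite time interval, with no a priori bound on the approximations. For compact parameter sets and continuous data and criteria, the same argument yields their theorem on existence and subsequential convergence of parameter estimates.

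**1. Introduction.** To fit the parameters of an evolution equation to data, one usually replaces the equation by a sequence of simpler systems and fits each of them. The estimate $q^N$ then changes with the level $N$ of approximation, so one needs to know that the states converge when level and parameter vary together:

$$
q^N\to\bar q\quad\Longrightarrow\quad u^N(\cdot\,;q^N)\to u(\cdot\,;\bar q).\tag{1.1}
$$

For semilinear equations this is the central result of Banks and Kunisch [1, Thm. 3.1]. Its companion [1, Thm. 2.1] turns (1.1) into convergence of parameter estimates. We recall their framework in § 2 and prove the two theorems, under the original hypotheses, in §§ 3 and 4. In § 5 we compare the proof with earlier ones.

The argument of [1] has three stages. The approximations are first bounded uniformly in $N$, so that a Lipschitz condition can be used. Next, the residual left by the exact solution in the approximate equation is shown to vanish in the limit. Finally, Gronwall's inequality passes from the residual to the error. The shortest treatments of closely related statements known to us are the Gronwall argument of Chekroun, Kröner and Liu [5, Lemma 2.1] and the uniform contraction principle, as presented by Bobrowski and Kunze [3, § 2]. The former assumes the uniform bound, and the latter works with a globally Lipschitz nonlinearity. Under the hypotheses of [1], each again has three stages.

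Here these stages are replaced by a single step. Suppose that the error reaches a small exponential barrier, and stop at the first contact. Until then the approximation is close to the exact solution, so the Lipschitz condition applies. It shows that the residual at the time of contact is bounded away from zero. Along a convergent sequence of contact times, however, the residual tends to zero.

The ingredients are classical. First-contact arguments are a basic tool for integral inequalities [8]. That stability is needed only near the exact solution is familiar in numerical analysis [6], and tubes of variable radius are used for semilinear equations in [7]. Exit times occur in continuous dependence proofs, combined with Gronwall's inequality in [5, Lemma 2.2] and with induction over short intervals in [4, Thm. 3.3]. Our contribution is the arrangement, in which one contact time provides the localization, the stability estimate and the uniformity in time.

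Throughout, $[0,\tau]$ is a fixed finite interval and $|\cdot|$ is a vector or operator norm. The space $C(0,\tau;X)$ of continuous functions on $[0,\tau]$ carries the maximum norm. Vector integrals and measurability are understood in the sense of Bochner.

**2. The abstract problem and its approximations.** Let $Q\subset R^m$ be nonempty. For $q\in Q$ consider, in a real Hilbert space $X(q)$, the problems

$$
\dot u=A(q)u+F(q,t,u),\qquad u(0)=u_0(q),\tag{2.1}
$$

$$
\dot u^N=A^N(q)u^N+P^N(q)F(q,t,u^N),\qquad u^N(0)=P^N(q)u_0(q).\tag{2.2}
$$

We number the hypotheses as in [1].

(H1) $P^N(q)$ is the orthogonal projection of $X(q)$ onto a closed subspace $X^N(q)$.

(H2) All $X(q)$ have the same underlying vector space $X$, and $|z|_{q'}\le\mathcal K|z|_q$ for one constant $\mathcal K$ and all $q,q',z$.

Assuming (H2) from now on, we fix one of these norms and call it $|\cdot|$. Then $|P^N(q)|\le\mathcal K^2$. The bounds and limits stated in [1] with variable norms are equivalent to those below, up to changes of constants.

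(H3) Each $A(q)$ is the generator of a $C_0$-semigroup $T(t;q)$.

(H4) $Q$ is compact.

(H5) $A^N(q)=P^N(q)A(q)P^N(q)$ is the generator of a $C_0$-semigroup $T^N(t;q)$ on $X$. It obeys $|T^N(t;q)|\le M_Ne^{\omega_Nt}$, with constants not depending on $q$.

(H6) The map $F:Q\times[0,\tau]\times X\to X$ has the following properties, where $k_1,k_2\in L_2(0,\tau)$ are nonnegative and do not depend on $q$.

- (i) $F(q,\cdot,v(\cdot))$ is measurable for $v\in C(0,\tau;X)$.
- (ii) For every radius $R$ there is $k_1$ with $|F(q,t,y)-F(q,t,z)|\le k_1(t)|y-z|$ when $|y|,|z|\le R$.
- (iii) $|F(q,t,z)|\le k_2(t)(1+|z|)$.
- (iv) $F(\cdot,t,z)$ is continuous for each $(t,z)$.

The last three hypotheses refer to every sequence $q^N\to\bar q$ in $Q$.

(H7) $P^N(q^N)z\to z$ for all $z\in X$.

(H8) $|T^N(t;q^N)|$ and $|T(t;\bar q)|$ are at most $Me^{\omega t}$, with constants not depending on $N$.

(H9) $T^N(t;q^N)z\to T(t;\bar q)z$ uniformly on $[0,\tau]$, for all $z\in X$.

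Solutions are always mild solutions, that is, fixed points in $C(0,\tau;X)$ of

$$
(\Phi v)(t)=S(t)a+\int_0^tS(t-s)f(s,v(s))\,ds.\tag{2.3}
$$

The *data* $(S,a,f)$ of (2.1) and (2.2) are, respectively,

$$
\bigl(T(\cdot\,;q),\ u_0(q),\ F(q,\cdot,\cdot)\bigr),\qquad
\bigl(T^N(\cdot\,;q),\ P^N(q)u_0(q),\ P^N(q)F(q,\cdot,\cdot)\bigr).
$$

Given a constant $C>0$ and a nonnegative $k\in L_1(0,\tau)$, we write

$$
w_k(t)=\exp\Bigl(C\int_0^tk(s)\,ds\Bigr),\qquad\text{so that}\qquad C\int_0^tk(s)w_k(s)\,ds=w_k(t)-1.\tag{2.4}
$$

For completeness we check that the solutions exist, by the standard weighted norm argument of Bielecki [2]. None of the estimates in this proof is used later.

PROPOSITION 2.1. *Under* (H1)–(H3), (H5) *and* (H6), *problems* (2.1) *and* (2.2) *have unique solutions* $u(\cdot\,;q)$ *and* $u^N(\cdot\,;q)$ *on* $[0,\tau]$.

*Proof.* In either case $|S(t)|\le C$ on $[0,\tau]$ for some $C$, and $f$ satisfies (H6)(i)–(iii) after $k_1,k_2$ are multiplied by $\mathcal K^2$. By dominated convergence, $\Phi$ preserves continuity. For $c\ge1+C|a|$, identity (2.4) shows that $\Phi$ maps the nonempty closed set

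$$
D=\{v\in C(0,\tau;X):1+|v(t)|\le c\,w_{k_2}(t)\text{ for all }t\}
$$

into itself. Choose $k_1$ for the radius $c\,w_{k_2}(\tau)$. By (2.4) again, $\Phi$ has Lipschitz constant $1/2$ on $D$ in the equivalent norm $\max_t|v(t)|/w_{2k_1}(t)$. Hence it has exactly one fixed point in $D$. Any two solutions lie in $D$ when $c$ is large, and so coincide. ∎

**3. The approximation theorem.** The work is done in the following lemma. In it, $\Phi$ and $\Phi_n$ are the maps (2.3) with data $(S,a,f)$ and $(S_n,a_n,f_n)$, where $S$ and $S_n$ are $C_0$-semigroups.

LEMMA 3.1. *Let* $u=\Phi u$ *and* $u_n=\Phi_nu_n$ *in* $C(0,\tau;X)$. *Suppose that, for some* $C>0$ *and* $k\in L_1(0,\tau)$, *the following hold on* $[0,\tau]$:

(a) $|S_n(t)|\le C$, *and* $S_n(t)z\to S(t)z$ *uniformly in* $t$ *for each* $z$;

(b) $a_n\to a$, *and* $f_n(s,u(s))\to f(s,u(s))$ *for each* $s$;

(c) $|f_n(s,u(s))|\le k(s)$, *and* $|f_n(s,z)-f_n(s,u(s))|\le k(s)|z-u(s)|$ *when* $|z-u(s)|\le1$.

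*Then* $u_n\to u$ *uniformly on* $[0,\tau]$.

*Proof.* Put $w=w_k$ and fix $0<\varepsilon\le1/w(\tau)$. It suffices to show that $|u_n-u|<\varepsilon w$ on $[0,\tau]$ for all large $n$. If this fails, then along a subsequence there is a first time $t_n\in[0,\tau]$ with

$$
|u_n(t_n)-u(t_n)|\ge\varepsilon w(t_n),\tag{3.1}
$$

and we may assume that $t_n\to t$. For $s<t_n$ we have $|u_n(s)-u(s)|<\varepsilon w(s)\le1$. Since $u_n=\Phi_nu_n$, it follows from (c) and (2.4) that

$$
|u_n(t_n)-(\Phi_nu)(t_n)|\le C\int_0^{t_n}k(s)\,\varepsilon w(s)\,ds=\varepsilon w(t_n)-\varepsilon.\tag{3.2}
$$

By (3.1) and (3.2), the vectors $u(t_n)$ and $(\Phi_nu)(t_n)$ are at least $\varepsilon$ apart.

But both tend to $u(t)$. For the first this is continuity. For the second, note that $r_n\to r$ in $[0,\tau]$ and $z_n\to z$ imply, by (a),

$$
|S_n(r_n)z_n-S(r)z|\le C|z_n-z|+|S_n(r_n)z-S(r)z|\to0.
$$

Therefore, by (b),

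$$
(\Phi_nu)(t_n)=S_n(t_n)a_n+\int_0^{t_n}S_n(t_n-s)f_n(s,u(s))\,ds\ \longrightarrow\ (\Phi u)(t)=u(t),
$$

because the integrands, extended by zero to $[0,\tau]$, converge for $s\ne t$ and are dominated by $Ck$. This is a contradiction. ∎

THEOREM 3.1 (cf. [1, Thm. 3.1]). *Assume* (H1)–(H3) *and* (H5)–(H9). *If* $q^N\to\bar q$ *in* $Q$ *and* $u_0(q^N)\to u_0(\bar q)$, *then*

$$
\max_{0\le t\le\tau}|u^N(t;q^N)-u(t;\bar q)|_{q^N}\to0.
$$

*Proof.* Apply the lemma to the data of (2.1) at $\bar q$ and of (2.2) at $q^N$. Condition (a) follows from (H8) and (H9). If $z_N\to z$, then (H7) gives

$$
|P^N(q^N)z_N-z|\le\mathcal K^2|z_N-z|+|P^N(q^N)z-z|\to0.
$$

Hence (b) follows from (H6)(iv) and the convergence of the initial data. Condition (c) holds with

$$
k=\mathcal K^2(k_1+Rk_2),\qquad R=1+\max_t|u(t)|,\tag{3.3}
$$

where $u=u(\cdot\,;\bar q)$ and $k_1$ belongs to the radius $R$. Finally, $|\cdot|_{q^N}\le\mathcal K|\cdot|$. ∎

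*Remark* 3.1. In [1] the convergence is asserted for each $t$, and uniformly in $t$ when $F(\bar q,\cdot,\cdot)$ is continuous. Theorem 3.1 contains both assertions and needs no continuity in time. Constant sequences $q^N$ give [1, Cor. 3.1].

At the end of [1, § 3], an extension without the growth condition is outlined, using continuation over successive intervals. It also follows from Theorem 3.1 by the usual truncation.

COROLLARY 3.1. *In Theorem* 3.1, *replace* (H6)(iii) *by two assumptions:* $|F(q,t,0)|\le k_3(t)$ *for some* $k_3\in L_2(0,\tau)$ *and all* $q$, *and* (2.1) *at* $\bar q$ *has a solution* $u$ *on* $[0,\tau]$. *Then for large* $N$ *problem* (2.2) *at* $q^N$ *has a unique solution on* $[0,\tau]$, *and these solutions converge uniformly to* $u$.

*Proof.* Let $\pi$ be the nearest-point projection onto the closed ball about $0$ of radius $R=1+\max|u|$. It is nonexpansive, so $F(q,t,\pi z)$ satisfies all of (H6), with $k_2=k_3+Rk_1$. The function $u$ solves the truncated problem. By Theorem 3.1 the truncated approximations converge uniformly to $u$. For large $N$ they therefore stay in the ball and solve (2.2). For uniqueness, truncate at a ball containing two given solutions and use Proposition 2.1. ∎

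**4. Parameter identification.** Let $J:Q\times C(0,\tau;X)\to R$ measure the misfit to a fixed set of observations. The exact and approximate identification problems are:

(ID) minimize $J(q,u(\cdot\,;q))$ over $Q$;

$(\mathrm{ID}^N)$ minimize $J^N(q)=J(q,u^N(\cdot\,;q))$ over $Q$.

Solvability of $(\mathrm{ID}^N)$ rests on continuous dependence at a fixed level $N$. This is another instance of Lemma 3.1.

THEOREM 4.1 (cf. [1, Thm. 2.1]). *Assume* (H1)–(H6), *and let* $J$ *and* $u_0$ *be continuous. For each* $N$ *and* $z$, *let* $P^N(q)z$ *and* $T^N(t;q)z$ *be continuous in* $q$, *the second uniformly for* $t\in[0,\tau]$.

(i) *Every* $(\mathrm{ID}^N)$ *has a solution* $\hat q^N$, *and any sequence of such solutions has a subsequence converging in* $Q$.

(ii) *If* (1.1) *holds in* $C(0,\tau;X)$ *for all convergent sequences in* $Q$, *then every subsequential limit of* $\hat q^N$ *solves* (ID). *This is the case under* (H7)–(H9).

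*Proof.* Fix $N$ and let $q_n\to q$ in $Q$. Apply Lemma 3.1 to the data of (2.2) at $q$ and at $q_n$. Condition (a) follows from (H5) and the continuity of $T^N$. The projections $P^N(q_n)$ are uniformly bounded and converge strongly to $P^N(q)$, so (b) follows as in Theorem 3.1. Condition (c) holds with (3.3), where now $u=u^N(\cdot\,;q)$. Thus $J^N$ is continuous, and (i) follows from compactness of $Q$.

Now let $\hat q^{N_j}\to\hat q$, and fill the missing indices of this subsequence with $\hat q$. Applying (1.1) to the resulting sequence and to any constant sequence $q\in Q$, we obtain

$$
J(\hat q,u(\cdot\,;\hat q))=\lim_jJ^{N_j}(\hat q^{N_j})\le\lim_jJ^{N_j}(q)=J(q,u(\cdot\,;q)).
$$

The last assertion is Theorem 3.1. ∎

Convergence of the linear semigroups, (H9), is a hypothesis of the abstract theorem both here and in [1]. When the modal subspaces are invariant, it can be checked directly.

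*Example* 4.1. *Invariant modes.* Assume (H2) and (H4). Let $E_1,E_2,\dots$ be fixed finite-dimensional subspaces whose orthogonal sum is $X(q)$ for every $q$. Let $A(q)$ be the direct sum of operators $A_j(q)$ on $E_j$ that are continuous in $q$ and satisfy $\langle A_j(q)z,z\rangle_q\le\omega|z|_q^2$, with one constant $\omega$. Take $X^N=E_1\oplus\dots\oplus E_N$. Then $P^N$ does not depend on $q$ and tends strongly to $I$.

The semigroups $T(t;q)=\bigoplus_je^{tA_j(q)}$ have a common bound $C$ on $[0,\tau]\times Q$. On this compact set $T(t;q)z$ is the uniform limit of the continuous functions $T(t;q)P^Nz$, and hence is uniformly continuous. Moreover,

$$
T^N(t;q)=T(t;q)P^N+I-P^N,\qquad |T^N(t;q)z-T(t;q)z|\le(1+C)|z-P^Nz|.
$$

All the assumptions on projections and semigroups follow. So both parts of Theorem 4.1 apply whenever $F$ satisfies (H6) and $J,u_0$ are continuous.

One instance is $v_{tt}=q_1v_{xx}+q_2v_t+q_3v$ on $(0,1)$ with Dirichlet conditions and $q_1>0$ on $Q$. Here $X=H_0^1\times L_2$, with $|(v,y)|_q^2=q_1|v_x|_{L_2}^2+|y|_{L_2}^2$, and $E_j$ is spanned by $(\sin j\pi x,0)$ and $(0,\sin j\pi x)$. For $z=(v,y)\in E_j$,

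$$
\langle A_j(q)z,z\rangle_q=q_3\langle v,y\rangle_{L_2}+q_2|y|_{L_2}^2.
$$

The constant $\omega$ exists by Poincaré's inequality and compactness of $Q$.

**5. Concluding remarks.** The table shows what each method requires in order to prove Theorem 3.1, once the solutions are known to exist. The two middle columns describe the cited methods as adapted to (H6).

| Task | Original proof [1] | Gronwall method [5] | Uniform contraction [3] | Lemma 3.1 |
|---|---|---|---|---|
| Confine all approximations | A first Gronwall estimate | Prove the bound assumed there | Find a common bounded invariant set | No separate step |
| Treat the residual | Six terms, then compactness for uniformity when $F$ is continuous | Estimate its supremum in time | Prove convergence in a function space norm | One limit of vectors in $X$ |
| Pass to the error | A second Gronwall estimate | Gronwall's inequality | Common contraction constant and perturbation of fixed points | Inequality (3.2) |

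The barrier $w$ is the comparison function that underlies Gronwall's inequality, and we use it only through the identity (2.4). The saving comes from placing it around the exact solution before any estimate is made. The first task then disappears, and the residual has to be examined at only one time for each $N$. The lemma also replaces the separate a priori bound, six-term splitting and Gronwall estimate in the proof of [1, Thm. 2.1].

What we offer as new is the proof. The uniformity noted in Remark 3.1 could also be obtained by taking a supremum under the integral, as in [5], and Corollary 3.1 was anticipated in [1]. The irregular convergence of semigroups studied in [3] and the linear control results of [1] are separate questions that we have not treated.
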